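# A Short Proof of the Structure Theorem for Optimal Storage Placement in Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the problem of distributing a storage budget over a radial network so as to minimize energy loss. As in the work of Tang and Low, the network is a continuous tree with linearized power flow, storage is ideal, and all loads share one shape. We give a short, self-contained proof of their structure theorem. When the budget is too small to flatten every load, the optimal capacity is unique, vanishes up to a threshold on each path from the substation, and is positive beyond it. Scaled by the local load variation, it is nondecreasing towards the leaves. The proof writes down the optimum and checks it by expanding a square. It does not presuppose that an optimum exists or is regular. It applies to every load shape of bounded variation, whereas the original monotonicity statement requires a single peak.**

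***Index Terms*—Energy storage, radial networks, obstacle problem, taut string**

## I. INTRODUCTION

The benefit of a storage device depends on where it is installed, and several works look for placement rules that hold across whole classes of networks. For example, [1] shows under a DC model that generation-only buses attached by a single line need no storage; [2] expresses the marginal value of a small device through price variation; [3] solves the loss minimization problem explicitly on a single feeder whose loads share one shape.

The closest work to ours is that of Tang and Low [4], who treat the last problem on general radial networks. Their main theorem says that storage occupies the part of the tree beyond certain thresholds. It also says that, if the load shape has one peak and one valley, the scaled capacity increases towards the leaves. According to [4], the theorem is derived from generalized KKT conditions, under technical assumptions on the existence and regularity of an optimum. The assumptions and the proofs are deferred to a manuscript listed there as in preparation. We have not seen that manuscript and know of no other proof, so our comparison is with the method as [4] describes it.

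In this paper we prove the theorem by separating time from space. The load shape determines a convex function $\Phi$ of one variable, and the network determines an increasing function $\kappa$ on the tree. For budgets too small to flatten every load, the scaled optimal capacity turns out to be $\Phi'(\kappa(x)/\lambda)$, where $\lambda$ is fixed by the budget. It is monotone because the derivative of a convex function is monotone.

Our contribution has two parts. First, the proof is short. It consists of three elementary lemmas and a direct verification, with no multiplier theorem, no discretization, and no case analysis over peaks or branch points. Second, in the same model it gives more. Existence is proved, monotonicity holds for every load shape of bounded variation, and the capacity at each location is nondecreasing in the budget until all loads are flattened. For radial networks, [4] supports the last two properties by simulation only.

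Several ingredients have precedents. The time part of the argument is a periodic form of the taut string method [5], [6]. Step 1 of Lemma 2 is a version of the known minimality of the taut string. Step 2 corresponds to [7, Corollary 2] and to the nesting of contact sets in [8]. The idea of building a solution from the whole family of taut strings was suggested by nonlinear spectral decompositions [9]. Truncation and testing with a positive part are standard tools for obstacle problems [10], and identity (10) is an analytic relative of the Azéma–Yor formulas for a running maximum [11]. None of these results is assumed below.

Section II sets up the model. Sections III and IV state the results for line and radial networks, and Section V proves them. Section VI gives an example, and Section VII concludes.

## II. PROBLEM FORMULATION

### A. Network and Loads

A continuous tree $\mathcal N$ consists of finitely many compact segments glued into a tree with root $0$, the substation. We write $x\le y$ if $x$ lies on the path $[0,y]$. Length measure is $dx$, and derivatives on $\mathcal N$ are taken away from the root. Time runs over a circle $\mathbb T$ of length $T$.

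The background injection at $x$ is $\alpha(x)p(t)+\beta(x)$, and $w(x)$ is the loss coefficient per unit length. We assume throughout that

1. $\alpha$ and $w$ are positive, bounded and measurable, and $\beta$ is integrable;
2. $p$ has bounded variation and zero mean, and is not zero almost everywhere.

These conditions are weaker than those of [4].

### B. Optimal Placement and Sizing

Let $B(x)$ be the storage capacity, $b(x,t)$ the stored energy, and $B_{\rm tot}\ge0$ the budget. The problem of [4] is

$$
\begin{aligned}
\min_{b,B}\quad&\int_{\mathbb T}\int_{\mathcal N}w(x)\Big(\int_{y\ge x}\big(\alpha(y)p(t)+\beta(y)-\partial_tb(y,t)\big)\,dy\Big)^2dx\,dt\\
\text{s.t.}\quad&0\le b(x,t)\le B(x),\qquad \int_{\mathcal N}B(x)\,dx\le B_{\rm tot}.
\end{aligned}\tag{1}
$$

We admit all measurable pairs for which $b(x,\cdot)$ is absolutely continuous on the circle and $\int_{\mathcal N}\|\partial_tb(x,\cdot)\|_{L^2}\,dx<\infty$. The optimal value is denoted by $F^*(B_{\rm tot})$.

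Let $H$ be the Hilbert space of zero-mean functions in $L^2(\mathbb T)$. For $h\in H$, let $\hat h$ be the primitive of $h$ with minimum $0$, and put

$$
C(h)=\max_t\hat h(t)=\max_{t_1,t_2\in\mathbb T}\int_{t_1}^{t_2}h(t)\,dt .
$$

This is the capacity needed to charge at rate $h$. It is a norm on $H$, and $C(h)\le\sqrt T\,\|h\|$.

Put $d\mu=\alpha\,dx$. For a $\mu$-integrable function $f$, scalar or $H$-valued, define

$$
Sf(x)=\int_{y\ge x}f\,d\mu,\qquad Gf(x)=\int_{[0,x]}w(y)\,Sf(y)\,dy .
$$

The operator $G$ has the bounded nonnegative kernel $\int_{[0,x]\cap[0,y]}w$ with respect to $\mu$. If $\varphi$ is Lipschitz and $\varphi(0)=0$, Fubini's theorem gives

$$
\int_{\mathcal N}\langle\varphi,f\rangle\,d\mu=\int_{\mathcal N}\langle\varphi',Sf\rangle\,dx. \tag{2}
$$

In particular $G$ is symmetric and positive semidefinite. Inside each segment $(Sf)'=-\alpha f$. So if $Sf=0$ a.e. on a subtree $\{y\ge x\}$, or equivalently $Gf$ is constant there, then $f=0$ a.e. there.

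Now set $u(x)=\partial_tb(x,\cdot)/\alpha(x)\in H$. This rate can be realized with capacity $B$ exactly when $\alpha\,C(u)\le B$. The term $\beta$ is constant in time, hence orthogonal to $H$. Up to an additive constant, (1) is therefore

$$
\min_{u,B}\ E(u):=\int_{\mathcal N}w\,\|S(p-u)\|^2dx\quad\text{s.t.}\quad \alpha\,C(u)\le B,\quad\int_{\mathcal N}B\,dx\le B_{\rm tot}. \tag{3}
$$

The budget needed to flatten every load is $B_{\rm m}=\mu(\mathcal N)\,C(p)$.

### C. The Sizing Curve

Define

$$
K=\{\gamma\in H:\ \langle\gamma,h\rangle\le C(h)\ \text{for all }h\in H\},\qquad
\Phi(c)=\inf_{\gamma\in K}C(cp-\gamma)\quad(c\ge0).
$$

The set $K$ is closed and convex and contains $0$. Since $\Phi(c)$ is the distance from $cp$ to $K$ in the norm $C$, the function $\Phi$ is convex and $\Phi(0)=0$. We call its left derivative $\Psi$ the *sizing curve*, with $\Psi(0)=0$. It is nondecreasing and depends only on $p$.

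If $\gamma\in H$ has total variation $\mathrm{TV}(\gamma)<\infty$, then $\langle\gamma,h\rangle=-\int\hat h\,d\gamma\le\frac12\mathrm{TV}(\gamma)\,C(h)$. Hence

$$
\tau:=\sup\{\langle p,h\rangle: C(h)\le1\}
$$

is finite and positive, and $cp\in K$ exactly when $c\le1/\tau$.

## III. MAIN RESULTS FOR LINE NETWORKS

On a line the dependence on the network is explicit.

**Theorem (Line Networks).** *Let $\mathcal N=[0,L]$ and $B_{\rm tot}<B_{\rm m}$. Then, for some $\xi\in(0,L]$, the optimal capacity is given almost everywhere by*

$$
B^*(x)=\alpha(x)\,\Psi\!\Big(\frac{\kappa(x)}{\tau\,\kappa(\xi)}\Big),\qquad \kappa(x)=\int_0^x\alpha(y)\int_0^yw(z)\,dz\,dy .
$$

Thus $\kappa(x)$ is the load variation accumulated up to $x$, weighted by electrical distance from the substation. The line results of [3], as summarized in [4], assume one peak and one valley and use a different method from the radial case. Here the line is a special case of the next theorem.

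## IV. MAIN RESULTS FOR RADIAL NETWORKS

### A. Optimal Placement and Sizing

**Theorem 1.** *Under the assumptions of Section II, the following hold.*

1. *If $B_{\rm tot}<B_{\rm m}$, then (1) has a solution, and the optimal capacity is unique up to null sets. It is given by*
$$
B^*(x)=\alpha(x)\,\Psi\big(\kappa(x)/\lambda\big)\quad\text{a.e.} \tag{4}
$$
*for some $\lambda>0$, where $\kappa$ is strictly increasing and depends only on $\mathcal N$, $w$ and $\alpha$. It has a version such that, for every leaf $\ell$, there is $\xi_\ell\in(0,\ell]$ with*
$$
B^*(x)=0\ \text{ for all }x\le\xi_\ell,\qquad B^*(x)>0\ \text{ for all }x>\xi_\ell .
$$
2. *For this version, $x_1\le x_2$ implies $B^*(x_1)/\alpha(x_1)\le B^*(x_2)/\alpha(x_2)$.*
3. *If $B_{\rm tot}\ge B_{\rm m}$, then the rate $\partial_tb^*(x,t)=\alpha(x)p(t)$ is optimal, together with any capacity $B^*\ge\alpha\,C(p)$ within the budget.*
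4. *As $B_{\rm tot}$ increases in $[0,B_{\rm m})$, each $B^*(x)$ is nondecreasing and each $\xi_\ell$ can only move towards the root.*

Parts 1–3 contain [4, Theorem 1], and part 2 removes its restriction to one peak and one valley. The condition $x>\xi_\ell$ covers the whole subtree beyond $\xi_\ell$, including every branch when $\xi_\ell$ is a branch point. Part 4 answers the first question in [4, Section VI].

### B. Locational Marginal Value

Let $J^*(B)$ be the least loss achievable with a fixed capacity $B$. Following [2], [4], an integrable function $\mathrm{lmv}(\cdot\,;B)$ is the locational marginal value if, for every continuous $\delta\ge0$,

$$
J^*(B+\epsilon\delta)=J^*(B)-\epsilon\int_{\mathcal N}\delta(x)\,\mathrm{lmv}(x;B)\,dx+o(\epsilon)\qquad(\epsilon\downarrow0).
$$

This determines it up to null sets.

**Theorem 2.** *Let $0<B_{\rm tot}<B_{\rm m}$. Then*

$$
\mathrm{lmv}(\cdot\,;B^*)=2\tau\,G\mathbf 1_{\{B^*=0\}} .
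$$

*This function is continuous, vanishes at the root, and is strictly increasing on each $[0,\xi_\ell]$. If $\xi_\ell\ne\ell$, it equals $2\lambda=-F^{*\prime}(B_{\rm tot})$ on $[\xi_\ell,\ell]$.*

The qualitative properties are those of [4, Theorem 2]. The proviso $\xi_\ell\neq\ell$ excludes paths that receive no storage. Theorem 2 is a by-product and is not used to prove Theorem 1. We do not treat the finer description of the schedule in [4, Theorem 3].

## V. PROOFS

Besides basic integration theory and the Hahn–Banach theorem, we use three textbook facts about Hilbert spaces.

- The projection $\gamma$ of a point $z$ onto a nonempty closed convex set is characterized as a point of the set that maximizes $\langle z-\gamma,\cdot\rangle$ there. It is a $1$-Lipschitz function of $z$.
- A Lipschitz curve is differentiable almost everywhere and is the integral of its derivative.
- A continuous convex function attains its minimum on a nonempty closed bounded convex set.

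### A. The Load Shape

**Lemma 1.** *Let $h,k\in H$ and $d=C(h)-C(k)\ge0$. There is $e\in H$ with*

$$
C(e)\le d,\qquad C(h-e)\le C(k),\qquad \langle h-k,e\rangle=\|e\|^2 .
$$

*Proof.* Let $\eta=\min\{\max\{\hat h-\hat k,0\},d\}$ and let $e$ be its derivative. Then $0\le\eta\le d$ and $e=(h-k)\mathbf 1_{\{0<\hat h-\hat k<d\}}$ a.e. This gives the first and third claims. The function $\hat h-\eta$ equals $\hat h$ where $\hat h\le\hat k$, equals $\hat h-d$ where $\hat h-d\ge\hat k$, and equals $\hat k$ elsewhere. In each case it lies in $[0,C(k)]$, which gives the second claim. ∎

**Lemma 2.** *There is a bounded Borel map $v:[0,\infty)\to H$ such that $\gamma_s=\int_0^s(p-v(c))\,dc$ lies in $K$ for every $s\ge0$ and, for almost every $c$,*

$$
\langle\gamma_s,v(c)\rangle=C(v(c))=\Psi(c)\qquad\text{for all }s\ge c. \tag{5}
$$

*Moreover, $\Psi$ vanishes exactly on $[0,1/\tau]$, and $\Psi(c)\to C(p)$ as $c\to\infty$.*

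*Proof.* Let $\gamma_c$ be the projection of $cp$ onto $K$ in $H$, and put $n_c=cp-\gamma_c$. By the Hahn–Banach theorem, $\max_{\gamma\in K}\langle\gamma,h\rangle=C(h)$ for every $h\in H$. Hence

$$
\langle\gamma_c,n_c\rangle=C(n_c). \tag{6}
$$

*Step 1: $C(n_c)=\Phi(c)$.* Put $h=n_c$. Suppose that $\gamma\in K$ and that $k=cp-\gamma$ satisfies $C(k)\le C(h)$. Take $e$ from Lemma 1. Since $h-k=\gamma-\gamma_c$, (6) gives

$$
\|e\|^2=\langle\gamma-\gamma_c,e\rangle=\langle\gamma,e\rangle+\langle\gamma_c,h-e\rangle-C(h)\le d+C(k)-C(h)=0 .
$$

So $e=0$, and $C(h)=C(h-e)\le C(k)$. Thus $\gamma_c$ attains the infimum defining $\Phi(c)$.

*Step 2: for $0<c\le s$,*

$$
\langle\gamma_s,n_c\rangle=\Phi(c),\qquad C(n_s-n_c)\le\Phi(s)-\Phi(c). \tag{7}
$$

Put $h=n_s/s$ and $k=n_c/c$. By Step 1 and convexity, $C(k)=\Phi(c)/c\le\Phi(s)/s=C(h)$. Take $e$ from Lemma 1 and put $r=h-k-e$, so that $\langle r,e\rangle=0$. By (6),

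$$
\langle\gamma_c,r\rangle=\langle\gamma_c,h-e\rangle-C(k)\le0,
$$

$$
\langle\gamma_s,r\rangle=\big(C(k)-\langle\gamma_s,k\rangle\big)+\big(d-\langle\gamma_s,e\rangle\big)\ge0. \tag{8}
$$

Since $h-k=\gamma_c/c-\gamma_s/s$, we get $\|r\|^2=\langle h-k,r\rangle\le0$, so $r=0$. The two brackets in (8) are nonnegative, so both vanish. The vanishing of the first is the equality in (7). Also $n_s-n_c=(s-c)h+ce$, so

$$
C(n_s-n_c)\le(s-c)C(h)+cd=\Phi(s)-\Phi(c).
$$

*Step 3: differentiation.* The curve $c\mapsto n_c$ is Lipschitz and $n_0=0$. Let $v$ be its derivative where this exists, and $0$ elsewhere. Then $\gamma_s=\int_0^s(p-v)$. For $0<c'<c\le s$, (7) shows that $q=(n_c-n_{c'})/(c-c')$ satisfies

$$
C(q)\le\frac{\Phi(c)-\Phi(c')}{c-c'}=\langle\gamma_s,q\rangle\le C(q). \tag{9}
$$

Letting $c'\uparrow c$ gives (5) at every point $c>0$ of differentiability.

Finally, Step 1 shows that $\Phi(c)=0$ exactly when $cp\in K$, that is, when $c\le1/\tau$. By convexity, $\Psi$ has the same zero set. Every $\gamma\in K$ satisfies $\|\gamma\|^2\le C(\gamma)\le\sqrt T\|\gamma\|$, so $C(\gamma)\le T$. Hence $|\Phi(c)-c\,C(p)|\le T$, and $\Psi(c)\to C(p)$. ∎

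### B. The Network

**Lemma 3.** *There is a bounded, strictly increasing function $\kappa$ on $\mathcal N$ with $\kappa(0)=0$, such that the sets $\{\kappa\ge c\}$ are closed and preimages of null sets are null. Moreover, for each $x$ there is a probability measure $\nu_x$ on $[\kappa(x),\sup\kappa]$ such that*

$$
G(\phi\circ\kappa)(x)=\int\Big(\int_0^s\phi(c)\,dc\Big)\,\nu_x(ds) \tag{10}
$$

*for every bounded Borel function $\phi$ on $[0,\infty)$, scalar or $H$-valued.*

*Proof. Step 1: a scalar obstacle problem.* For $c\ge0$, let $f_c$ minimize the convex functional $\int(\frac12Gf-c)f\,d\mu$ over $\{f\in L^2(\mu):0\le f\le1\}$, and put $g_c=Gf_c$. The gradient at $f_c$ is $g_c-c$. So $f_c=1$ a.e. on $\{g_c<c\}$ and $f_c=0$ a.e. on $\{g_c>c\}$.

The function $g_c$ is Lipschitz and nondecreasing, and $g_c(0)=0$. If $g_c(x)>c$, the same holds for all $y\ge x$, so $Sf_c(x)=0$. Thus $(g_c-c)_+$ has zero derivative a.e., and $g_c\le c$. If $g_c(x)=c$, then $g_c$ is constant on $\{y\ge x\}$, so $f_c=0$ a.e. there. Therefore

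$$
0\le g_c\le\min\{c,G1\},\qquad f_c=\mathbf 1_{\{g_c<c\}}\ \text{ a.e.} \tag{11}
$$

*Step 2: $g_c(x)$ is concave in $c$.* Let $c=\theta c_1+(1-\theta)c_2$ with $0<\theta<1$. Put $f=\theta f_{c_1}+(1-\theta)f_{c_2}-f_c$ and $\varphi=Gf$. Where $\varphi>0$ we have $g_c<c$ by (11), so $f_c=1$ and $f\le0$ a.e. there. By (2),

$$
0\ge\int_{\mathcal N}\varphi_+f\,d\mu=\int_{\{\varphi>0\}}w\,(Sf)^2\,dx .
$$

So $\varphi_+$ has zero derivative a.e., and $\varphi\le0$, as required.

*Step 3: definition of $\kappa$ and $\nu_x$.* By (11) and Step 2, the function $c\mapsto c-g_c(x)$ is continuous, convex and nonnegative. It vanishes at $0$ and is positive for large $c$. Its zero set is therefore an interval $[0,\kappa(x)]$, with $\kappa(x)\le G1(x)$. In particular $\kappa$ is bounded and $\kappa(0)=0$.

The set $\{\kappa\ge c\}=\{g_c=c\}$ is closed and contains all descendants of its points, so $\kappa$ is nondecreasing. By (11), $g_c=G\mathbf 1_{\{\kappa<c\}}$.

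The right derivative of $c\mapsto g_c(x)$ is nonincreasing and right-continuous, with values in $[0,1]$. It is $1$ for $c<\kappa(x)$ and $0$ for $c>\sup\kappa$. So it equals $\nu_x((c,\infty))$ for a probability measure $\nu_x$ on $[\kappa(x),\sup\kappa]$. Integrating in $c$ gives

$$
G\mathbf 1_{\{\kappa<c\}}(x)=g_c(x)=\int\min\{c,s\}\,\nu_x(ds). \tag{12}
$$

This is (10) for $\phi=\mathbf 1_{[0,c)}$. Each side of (10) integrates $\phi$ against a finite measure on $[0,\infty)$, and by (12) the two measures coincide. This proves (10).

If $A$ is a Borel null set, (10) gives $G(\mathbf 1_A\circ\kappa)=0$, so $\kappa^{-1}(A)$ is null. In particular $\kappa$ is constant on no path of positive length, so it is strictly increasing. ∎

### C. Proof of Theorem 1

If $B_{\rm tot}\ge B_{\rm m}$, then $u\equiv p$ is feasible and $E(u)=0$. This proves part 3. Assume from now on that $B_{\rm tot}<B_{\rm m}$.

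*The candidate.* For $\lambda>0$ put $M(\lambda)=\int\Psi(\kappa/\lambda)\,d\mu$. This function is nonincreasing. It is continuous by dominated convergence, because $\Psi$ is bounded, has at most countably many jumps, and the level sets of $\kappa$ are null. By Lemma 2, it vanishes for large $\lambda$ and tends to $B_{\rm m}$ as $\lambda\downarrow0$. Choose $\lambda$ with $M(\lambda)=B_{\rm tot}$ and define

$$
u^*=v(\kappa/\lambda),\qquad B^*=\alpha\,\Psi(\kappa/\lambda).
$$

By Lemma 3, (5) holds at $c=\kappa(x)/\lambda$ for almost every $x$. At the remaining points we take $u^*=0$. The pair $(u^*,B^*)$ is then feasible and uses the whole budget.

*Optimality.* Put $\pi=G(p-u^*)$. Applying (10) to $\phi(c)=p-v(c/\lambda)$ gives

$$
\pi(x)=\lambda\int\gamma_{s/\lambda}\,\nu_x(ds). \tag{13}
$$

Each $\gamma_{s/\lambda}$ lies in $K$, and $\nu_x$ is carried by $\{s\ge\kappa(x)\}$. So by (5), for almost every $x$,

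$$
\langle\pi(x),h\rangle\le\lambda\,C(h)\quad\text{for all }h\in H,\qquad
\langle\pi(x),u^*(x)\rangle=\lambda\,\frac{B^*(x)}{\alpha(x)}. \tag{14}
$$

For any $u$, expanding the square and using (2) gives

$$
E(u)-E(u^*)=\int_{\mathcal N}w\,\|S(u-u^*)\|^2dx+2\int_{\mathcal N}\langle\pi,u^*-u\rangle\,d\mu. \tag{15}
$$

If $(u,B)$ is feasible, (14) shows that the last term is at least $2\lambda\big(B_{\rm tot}-\int B\,dx\big)\ge0$. Hence $(u^*,B^*)$ is optimal.

*Uniqueness.* If $(u,B)$ is also optimal, (15) forces $S(u-u^*)=0$ a.e., so $u=u^*$ a.e. Then $B\ge\alpha\,C(u^*)=B^*$ a.e. Since $B^*$ uses the whole budget, $B=B^*$ a.e.

*Thresholds.* By Lemma 2, $B^*(x)>0$ exactly when $\kappa(x)>\lambda/\tau$. The set $\{\kappa\ge\lambda/\tau\}$ is closed and does not contain the root. Let $\xi_\ell$ be its first point on $[0,\ell]$, or $\xi_\ell=\ell$ if there is none. Then $\xi_\ell\neq0$, and $B^*(x)=0$ for $x<\xi_\ell$. Since $\kappa$ is strictly increasing, $B^*(x)>0$ for all $x>\xi_\ell$. Setting $B^*$ and $u^*$ to zero at the finitely many points $\xi_\ell$ completes part 1.

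*Monotonicity.* The function $\Psi(\kappa/\lambda)$ is a composition of nondecreasing functions. It stays nondecreasing after the change at $\xi_\ell$, because it vanishes before $\xi_\ell$. This proves part 2. A larger budget requires a smaller $\lambda$, which can only increase $\Psi(\kappa/\lambda)$ and enlarge $\{\kappa\ge\lambda/\tau\}$. This proves part 4. ∎

### D. Proof of the Theorem for Line Networks

On a line $\{\kappa<\kappa(x)\}=[0,x)$. Taking $c=\kappa(x)$ in (12) gives $\kappa(x)=G\mathbf 1_{[0,x)}(x)$, which is the stated integral. If $B_{\rm tot}>0$, then $\lambda/\tau<\kappa(L)$. By continuity $\lambda=\tau\kappa(\xi)$ for some $\xi\in(0,L)$, and (4) gives the result. If $B_{\rm tot}=0$, take $\xi=L$. ∎

### E. Proof of Theorem 2

Put $V=\tau\,G\mathbf 1_{\{B^*=0\}}=\tau g_{\lambda/\tau}$. This function is continuous and vanishes at the root. Its derivative $\tau w\,S\mathbf 1_{\{B^*=0\}}$ is positive a.e. on $[0,\xi_\ell)$, and it equals $\lambda$ on $\{\kappa\ge\lambda/\tau\}$. By (12),

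$$
V(x)=\int\min\{\lambda,\tau s\}\,\nu_x(ds).
$$

We show that $\mathrm{lmv}=2V$. Since $\gamma_s=sp$ for $s\le1/\tau$, we have $\langle\gamma_s,h\rangle\le\min\{1,\tau s\}\,C(h)$ for all $s$. So (13) gives $\langle\pi,h\rangle\le V\,C(h)$. By (14), equality holds a.e. for $h=u^*(x)$. Then (15) yields

$$
J^*(B^*+\epsilon\delta)\ge J^*(B^*)-2\epsilon\int_{\mathcal N}\delta V\,dx .
$$

For the reverse bound, let $c>1/\tau$ and $h_c=n_c/\Phi(c)$, so that $C(h_c)=1$. The rate $u^*+\epsilon\delta h_c/\alpha$ fits in the capacity $B^*+\epsilon\delta$. For fixed $c$, (15) gives

$$
J^*(B^*+\epsilon\delta)\le J^*(B^*)-2\epsilon\int_{\mathcal N}\delta\,\langle\pi,h_c\rangle\,dx+O(\epsilon^2).
$$

By (7), $\langle\gamma_s,h_c\rangle=1$ for $s\ge c$. Also $\tau\ge\langle p,h_c\rangle=\langle\gamma_c+n_c,h_c\rangle/c\ge1/c$. Thus $\langle\gamma_s,h_c\rangle\to\min\{1,\tau s\}$ boundedly as $c\downarrow1/\tau$, and so $\langle\pi,h_c\rangle\to V$ boundedly. Letting first $\epsilon\downarrow0$ and then $c\downarrow1/\tau$ proves $\mathrm{lmv}=2V$.

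It remains to compute $F^{*\prime}$. By (14), $\lambda B_{\rm tot}=\int\langle\pi,u^*\rangle\,d\mu$. Since $u^*$ is unique, the budget determines $\lambda$. So on $(0,B_{\rm m})$ the map $B_{\rm tot}\mapsto\lambda$ is the inverse of the continuous monotone function $M$, and it is continuous. For any other budget $\tilde B$ in this range, (14) and (15) give

$$
F^*(\tilde B)\ge F^*(B_{\rm tot})-2\lambda(\tilde B-B_{\rm tot}).
$$

Exchanging the two budgets and letting $\tilde B\to B_{\rm tot}$ gives $F^{*\prime}(B_{\rm tot})=-2\lambda$. ∎

## VI. AN EXAMPLE

Let $p(t)=\cos t$ over one period. For $c\ge\frac12$, let $\gamma$ be $c\cos t$ clipped to $[-\frac12,\frac12]$. It has total variation $2$, so it lies in $K$. It also satisfies $\langle\gamma,cp-\gamma\rangle=C(cp-\gamma)$, so it is the projection $\gamma_c$. By Step 1 of Lemma 2,

$$
\Phi(c)=\int_{\mathbb T}\big(c\cos t-\tfrac12\big)_+dt,\qquad \Psi(c)=\sqrt{4-c^{-2}}\qquad(c\ge\tfrac12),
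$$

and $\tau=2$. On a uniform line with $\alpha=w=1$ we have $\kappa(x)=x^2/2$. For $B_{\rm tot}<2L$ the optimal capacity is therefore zero on $[0,\xi]$ and

$$
B^*(x)=2\sqrt{1-(\xi/x)^4}\qquad(\xi\le x\le L),
$$

where $\xi$ is chosen so that the budget is used up.

## VII. CONCLUSION

For a continuous radial network with linearized power flow, ideal storage and a common load shape of bounded variation, we have constructed the optimal placement and verified it directly. Below the budget $B_{\rm m}$, the scaled capacity is a nondecreasing sizing curve evaluated at an increasing function of location. The structure theorem of Tang and Low follows, without the single-peak restriction and without assuming a regular optimum.

The method leaves the following questions open.

1. Lemma 1 uses the fact that a device is limited only by its energy capacity. Is there an analogue with power limits or conversion losses?
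2. Lemma 3 uses a load distribution without atoms. What is the simplest replacement for (4) when the loads sit at finitely many buses?
3. The separation of time and space needs a single load shape. Does part of it survive for mixtures of a few shapes?
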